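\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem*{thrmB}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{ssmptn}[thrm]{Assumption}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{cndtn}{Condition}
\newtheorem{xmpl}[thrm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xM}{{\rm M}}
\newcommand{\xV}{{\rm V}}
\newcommand{\xF}{{\rm F}}
\newcommand{\xE}{{\rm E}}
\newcommand{\xB}{{\rm B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
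\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Mixing of damped elasto-plastic bodies\\ driven by a single compressive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamic Prandtl--Reuss equations with the von Mises yield condition and linear damping. The body is homogeneous and isotropic, free or clamped, and occupies a bounded connected $C^2$ domain in dimension $d\ge2$. We prove that one Brownian motion, acting through any $H^1$ profile with nonzero divergence (and zero trace, if the body is clamped), gives a unique stationary measure, mixing, and synchronization. The profile may have arbitrarily small support. No rate of mixing is obtained. Without the condition on the divergence, the stationary measures are exactly the translates of one canonical measure by the residual stresses that no control can alter, together with their mixtures. An example with localized divergence-free noise shows that such stresses can exist.
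\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
The aim of this article is to decide whether a randomly shaken elasto-plastic body forgets its initial state. Mertz, Nersesyan, and Rissel \cite{MNR} showed that controllability settles this question for the elasto-plastic oscillator, whose state is one velocity and one stress. Here the oscillator is replaced by the damped equations of perfect plasticity in dimension $d\ge 2$, while the noise may remain a single scalar process. This brings in a new obstacle. A body at rest can carry residual stresses, and these form an infinite-dimensional family on which neither damping nor elastic vibration has any effect. We give an explicit condition on the noise under which they are all erased, and we describe the stationary measures when it fails.

\subsection{Review on elasto-plasticity under repeated loading}
The study of random vibrations with plastic yielding goes back to Karnopp and Scharton \cite{KS}. Bensoussan and Turi \cite{BT} proved that the oscillator driven by white noise has a unique stationary measure, and filtered noise was treated in \cite{BM}. Exponential mixing was established in \cite{MNR}. Stationary measures of a bilinear oscillator are studied in \cite{GIW}. All these models have one mechanical degree of freedom.

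For a continuum, the deterministic Cauchy problem is classical \cite{DL,AL}. Under periodic quasi-static loads, the steady cycles are known to differ by time-independent residual stresses; see \cite{FA,Kr} and, for networks of springs, \cite{GM}. We are not aware of an earlier ergodic theorem for perfect plasticity in dimension two or higher.

\subsection{Review on controllability and mixing}
The criterion of \cite{MNR} extends that of Shirikyan \cite{Sh} and has since been applied to singular particle systems \cite{MNR2}. It bounds the transition probabilities from below by a volume measure, so it is finite-dimensional. For PDEs with degenerate noise, mixing has been derived from Malliavin calculus \cite{HM} and from controllability of the linearized equation \cite{KNS}. Recent works allow spatially localized noise, for instance for nonlinear waves \cite{LWXZZ} and, with finitely many profiles, for the Navier--Stokes system \cite{Zh}. These arguments differentiate the solution map and use smoothing or asymptotic compactness, none of which is available in perfect plasticity. The ergodic theorems for monotone inclusions in \cite{GT} need no differentiability, but they rely on compact embeddings and on the decay of unforced solutions. Residual stresses rule out such decay.

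\subsection{Overview of the results}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^2$ boundary and outer normal $n$. A symmetric matrix is decomposed as $\sigma=\sigma_D+q_\sigma I$ with $\tr\sigma_D=0$. We call $\sigma_D$ the deviator and $q_\sigma$ the pressure. Let $g$ be the indicator function, in the sense of convex analysis, of the von Mises set $K:=\{\sigma : |\sigma_D|\le1\}$. The velocity $v$ and the stress $\sigma$ obey the Prandtl--Reuss system
\begin{equation}\label{PR}
\dot v+\gamma v=\dv\sigma+\zeta,\qquad e(v)\in A\dot\sigma+\partial g(\sigma).
\end{equation}
Here $e(v)$ is the symmetric gradient, $A\sigma:=\sigma_D/(2m)+q_\sigma I/(d\kappa)$, and $\gamma,m,\kappa$ are positive constants. The body is either \emph{free} ($\sigma n=0$ on $\partial\Omega$) or \emph{clamped} ($v=0$ on $\partial\Omega$, in the usual relaxed sense that permits plastic slip). In the clamped case the mean pressure is conserved, and we set it to zero. States are compared in the $L^2$ energy norm.

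\begin{thrmB}
Let $\zeta=b\dot\beta$, where $\beta$ is a scalar Brownian motion and $b\in H^1(\Omega;\R^d)$, with zero trace if the body is clamped. If $\dv b$ does not vanish identically, then \eqref{PR} has a unique stationary measure. The law of every solution converges to it, and any two solutions driven by the same path of $\beta$ approach each other almost surely.
\end{thrmB}

There is no geometric condition on the support of $b$ and no restriction on the size of $b$ or $\gamma$. The precise statement, Theorem~\ref{thm:comp}, also treats a class of non-Gaussian noises. For these it covers a clamped body under uniform ground acceleration. Two further results complete the picture.
\begin{itemize}
\item Whatever the profiles of the noise, the law of the solution issued from the stress-free rest state converges to a stationary measure $\mu$. Every stationary measure is obtained from $\mu$ by adding an independent residual stress that no control can alter (Theorem~\ref{thm:main}). This gives a deterministic condition that is necessary and sufficient for uniqueness.
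\item A vortex-like noise at the center of a sufficiently large disk leaves an infinite-dimensional family of stationary measures (Theorem~\ref{thm:vortex}). So the hypothesis on $\dv b$ cannot be dropped.
\end{itemize}
In contrast to \cite{MNR}, convergence is in a Wasserstein distance and comes without a rate. We do not treat $\gamma=0$ or partially clamped bodies.

The proofs rest on two controls. The first is the growing load ${\rm e}^{st}b$. The yield condition does not restrict the pressure, so under large loads the body behaves like a compressible fluid. Analyticity of the acoustic eigenfunctions shows that the resulting flow shears almost every point of $\Omega$. The deviator is then driven to a field that does not depend on the initial state. The second control is an alternating load whose amplitude decreases slowly, and it returns the body to the stress-free state. This idea is borrowed from demagnetization and from experiments on mechanical annealing \cite{KM}. We find a suitable waveform by a probabilistic argument.

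\subsection*{Organization}
Section~\ref{sec:gen} classifies the stationary measures and derives mixing from a controllability condition. Section~\ref{sec:app} verifies this condition and presents the vortex example. Well-posedness and three deterministic lemmas are collected in Appendices~\ref{app:wp} and~\ref{app:det}.

\subsection*{Notations}
The Euclidean norm of vectors and matrices is $|\cdot|$. The scalar product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $|\cdot|_2$. We write $\cP(\xM)$ for the Borel probability measures on $\xM$, $\cW_2$ for the quadratic Wasserstein distance, and $*$ for convolution. The prefix $\delta$ marks the difference between two solutions or two forces. The constant $C$ may change from line to line.

\section{Stationary measures via controllability}\label{sec:gen}
We set up the problem in Section~\ref{sec:frame}, state the general theorem in Section~\ref{sec:res}, and prove it in Section~\ref{sec:proof}.

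\subsection{Framework}\label{sec:frame}
Define
\[
(\xV,\Phi):=\begin{cases}(H^1(\Omega;\R^d),\,H^1_0(\Omega))&\text{for a free body},\\ (H^1_0(\Omega;\R^d),\,H^1(\Omega))&\text{for a clamped body}.\end{cases}
\]
Let $\cK$ be the set of symmetric $L^2$ matrix fields with values in $K$. Let $\Sigma$ be the Hilbert space of symmetric $L^2$ matrix fields such that $\dv\sigma\in L^2$ and
\[
(\sigma,e(z))=-(\dv\sigma,z),\qquad z\in\xV .
\]
It contains $\varphi I$ for all $\varphi\in\Phi$ and is stable under multiplication by functions in $C_c^\infty(\Omega)$. The energy space $\cH$ consists of the $L^2$ pairs $x=(v,\sigma)$, with $\|x\|^2:=|v|_2^2+(A\sigma,\sigma)$. The phase space is the closed convex set
\[
\xM:=\Big\{(v,\sigma)\in\cH : \sigma\in\cK,\ \text{and } \textstyle\int_\Omega q_\sigma=0\text{ in the clamped case}\Big\},
\]
and $\xB_R:=\{x\in\xM:\|x\|\le R\}$. A stress $\rho$ is identified with the state $(0,\rho)$.

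Following \cite{DL}, a \emph{strong solution} of \eqref{PR} with force $f$ is a Lipschitz curve $X=(v,\sigma)$ in $\cH$ such that $\sigma(t)\in\cK\cap\Sigma$ for all $t$ and, for almost all $t$,
\begin{equation}\label{VI}
\dot v+\gamma v=\dv\sigma+f,\qquad (A\dot\sigma,\tau-\sigma)+(v,\dv(\tau-\sigma))\ge0\quad\text{for all }\tau\in\cK\cap\Sigma .
\end{equation}
The choice $\tau=\sigma\pm\varphi I$ gives
\begin{equation}\label{press}
(\dot q_\sigma,\varphi)+\kappa(v,\nabla\varphi)=0,\qquad\varphi\in\Phi .
\end{equation}
For $x\in\xM$ and $f\in L^2(0,T;L^2)$ there is a unique \emph{solution} in $C([0,T];\xM)$, defined as a limit of strong ones. It is strong when $f$ is smooth in time and $x\in\xV\times(\cK\cap\Sigma)$. Such $x$ are called \emph{regular}, and they are dense in $\xM$. Any two solutions satisfy
\begin{equation}\label{energy}
\|\delta X(t)\|^2+2\gamma\int_0^t|\delta v|_2^2\le\|\delta X(0)\|^2+2\int_0^t(\delta f,\delta v).
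\end{equation}
These facts are proved in Appendix~\ref{app:wp}. By Young's inequality,
\begin{equation}\label{quad}
\|\delta X(t)\|^2\le\|\delta X(0)\|^2+\frac1{2\gamma}\int_0^t|\delta f|_2^2 .
\end{equation}

\begin{ssmptn}\label{ass}
The noise $\zeta=\dot W$, with $W(0)=0$, is of one of two types.
\begin{itemize}
\item[(W)] $W=\sum_jb_j\beta_j$, where the $\beta_j$ are independent Brownian motions, $b_j\in\xV$, and $\sum_j\|b_j\|_{H^1}^2<\infty$. We let $\xF$ be the closed span of the $b_j$ in $H^1$, and we put $\xE_T:=\{w\in C([0,T];\xF):w(0)=0\}$ and $\T:=[0,\infty)$.
\item[(D)] For a closed subspace $\xF\subset H^1(\Omega;\R^d)$, the restrictions of $\zeta$ to the intervals $(k,k+1)$ are i.i.d.\ in $L^2(0,1;\xF)$. Their law is symmetric, has full support, and has a finite second moment. We put $\xE_T:=\{w\in H^1(0,T;\xF):w(0)=0\}$ and $\T:=\{0,1,2,\dots\}$.
\end{itemize}
\end{ssmptn}

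Type (D) contains the decomposable random series of \cite{MNR} when their coefficients are symmetric and have finite variance. In both cases, for $T\in\T$, the law of $W$ in $\xE_T$ is symmetric, has full support, and has a finite second moment. The path $\vartheta_TW:=W(T+\cdot)-W(T)$ has the same law as $W$, and its future is independent of the past of $W$ up to time $T$.

Elements of $\xE_T$ are called \emph{controls}. Controls that are smooth in time are dense, and for these $S_t(x;w)$ denotes the solution with initial state $x$ and force $\dot w$. This map extends to all controls, and for $t\le T$ (see Appendix~\ref{app:wp})
\begin{equation}\label{lip}
\|S_t(x;w)-S_t(x';w')\|\le\|x-x'\|+C_T\|w-w'\|_{\xE_T},\qquad S_t(-x;-w)=-S_t(x;w).
\end{equation}
Moreover, $S_{t+r}(x;w)=S_r(S_t(x;w);\vartheta_tw)$. Hence $S_t(x;W)$, $t\in\T$, is a Feller Markov process. Its semigroup on $\cP(\xM)$ is denoted by $\mathfrak P_t^*$, and a measure is \emph{stationary} if it is fixed by $\mathfrak P_t^*$ for all $t\in\T$.

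\begin{dfntn}
A \emph{residual stress} is a field $\rho\in\xM\cap\Sigma$ with $\dv\rho=0$. It is \emph{hidden} if
\[
S_t(\rho;w)=S_t(0;w)+\rho\quad\text{for all $t\ge0$ and all controls $w$}.
\]
The closed set of hidden stresses is denoted by $\cR$. The closure of the set of all states $S_t(0;w)$, $t\in\T$, is denoted by $\cS$.
\end{dfntn}

Both sets are defined by the deterministic control system. So is the following property.

\begin{cndtn}[Synchronization by one control]\label{cond}
For all $R,\varepsilon>0$ there are $T\in\N$ and $w\in\xE_T$ such that $S_T(\xB_R;w)$ has diameter at most $\varepsilon$.
\end{cndtn}

\subsection{Main result}\label{sec:res}
\begin{thrm}\label{thm:main}
Under Assumption~\ref{ass}, the following holds.
\begin{enumerate}[\rm(i)]
\item There is a stationary measure $\mu$ with finite second moment and $\supp\mu=\cS$. For every $x\in\cS$, in particular for $x=0$, the law of $S_t(x;W)$ converges to $\mu$ in $\cW_2$. Every $x\in\cS$ can be steered arbitrarily close to $0$.
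\item The stationary measures are exactly the measures $\mu*\alpha$ with $\alpha\in\cP(\cR)$. In particular, $\mu$ is the only one if and only if $\cR=\{0\}$.
\item Under Condition~\ref{cond}, the measure $\mu$ is the only stationary measure, and there is a function $\varkappa(t)\to0$ such that
\begin{align}
\EE\|S_t(x;W)-S_t(x';W)\|^2&\le\varkappa(t)\,(1+\|x\|^2+\|x'\|^2),\label{sync}\\
\cW_2(\mathfrak P_t^*\lambda,\mu)^2&\le\varkappa(t)\int_\xM(1+\|x\|^2)\,\lambda({\rm d}x)\label{mix}
\end{align}
for all $t\in\T$, $x,x'\in\xM$, and $\lambda\in\cP(\xM)$. Moreover, $\|S_t(x;W)-S_t(x';W)\|\to0$ almost surely.
\end{enumerate}
\end{thrm}

Part (ii) is a stochastic and dynamic counterpart of the theorem on steady cycles mentioned in the introduction. It implies that the stationary law of the velocity is always unique.

\subsection{Proof of the main result}\label{sec:proof}
We repeatedly use the following consequence of \eqref{lip} and of the full support of the noise: \emph{the support of a stationary measure is invariant under $S_t(\cdot\,;w)$ for every $t\in\T$ and every control $w$.} The same is true for pairs of solutions driven by the same noise.

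Lemma~\ref{lem:sq}, applied to the unforced solutions issued from $x$ and $0$, and \eqref{lip} give the Lyapunov estimate
\begin{equation}\label{lyap}
\|S_1(x;w)\|\le\sqrt\theta\,\|x\|+C(1+\|w\|_{\xE_1}),\qquad\theta<1 .
\end{equation}

\subsubsection{A stationary solution}
Balls in $\xM$ are not compact, so we construct $\mu$ by a fixed point argument. Extend $W$ to negative times and realize it on its path space. Let $\mathcal M$ be the set of square-integrable $\xM$-valued random variables $\xi(W)$ that depend only on $W|_{(-\infty,0]}$ and satisfy $\xi(-W)=-\xi(W)$. It is a closed convex subset of a Hilbert space and contains $0$. By \eqref{lip}, the maps
\[
(\mathcal T_t\xi)(W):=S_t\big(\xi(\vartheta_{-t}W);\vartheta_{-t}W\big),\qquad t\in\T,
\]
form a semigroup of nonexpansive self-maps of $\mathcal M$.

Browder's theorem \cite{Bro} states that commuting nonexpansive self-maps of a nonempty bounded closed convex subset of a Hilbert space have a common fixed point. By \eqref{lyap}, $\mathcal T_1$ preserves a large ball of $\mathcal M$, and this ball contains all its fixed points. So the fixed point set of $\mathcal T_1$ is nonempty and bounded. It is also closed, convex, and invariant under every $\mathcal T_t$. A second application of the theorem gives $\xi\in\mathcal M$ with $\mathcal T_t\xi=\xi$ for all $t\in\T$. The law $\mu$ of $\xi$ is stationary and symmetric, and it has a finite second moment.

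Put $d_t(x,x')^2:=\EE\|S_t(x;W)-S_t(x';W)\|^2$, and let $\mathcal F_t$ be generated by $W|_{[-t,0]}$. The variable $\xi(\vartheta_{-t}W)$ has law $\mu$ and is independent of $\mathcal F_t$. The identity $\xi=\mathcal T_t\xi$ and martingale convergence therefore give
\[
I_t:=\iint d_t(x,x')^2\,\mu({\rm d}x)\mu({\rm d}x')=2\,\EE\big\|\xi-\EE[\xi\,|\,\mathcal F_t]\big\|^2\longrightarrow0 .
\]
Let $x\in\supp\mu$, and let $B$ be the ball of radius $r$ around $x$. Since $d_t$ is a pseudo-metric dominated by the norm, $\int d_t(x,x')^2\mu({\rm d}x')\le2r^2+2I_t/\mu(B)$. As $r>0$ is arbitrary,
\begin{equation}\label{onsupp}
\EE\|S_t(x;W)-S_t(\xi;W)\|^2\longrightarrow0,\qquad x\in\supp\mu .
\end{equation}

\subsubsection{Return to the stress-free state}
\begin{prpstn}\label{prop:demag}
The state $0$ belongs to $\supp\mu$.
\end{prpstn}
\begin{proof}
\emph{Step 1. A control that reverses a state.} Fix $\varepsilon>0$ and a finite set $Y\subset\supp\mu$ whose $\varepsilon$-neighborhood has $\mu$-measure greater than $1/2$. By symmetry, $-Y\subset\supp\mu$. By \eqref{onsupp}, for large $T\in\N$ each of the events
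\[
\dist(S_T(\xi;W),Y)<\varepsilon,\qquad\max_{y\in Y}\|S_T(-y;W)-S_T(\xi;W)\|<\varepsilon
\]
has probability greater than $1/2$. So they intersect, and there are $x\in-Y$ and $w\in\xE_T$ with
\[
\|x+S_T(x;w)\|<2\varepsilon .
\]
By \eqref{lip}, we may take $w$ smooth.

\emph{Step 2. Slow decay.} For $N\in\N$, let $X$ be the solution issued from $x$ with the force
\[
f(t):=(-1)^k(1-k/N)_+\,\dot w(t-kT),\qquad kT\le t<(k+1)T,\quad k\ge0 .
\]
Then $-X(\cdot+T)$ is a solution with the force $-f(\cdot+T)$. The two forces differ by $\pm\dot w(t-kT)/N$ on each of the first $N$ intervals and agree afterwards. Thus \eqref{quad} yields
\[
\|X(t)+X(t+T)\|^2\le4\varepsilon^2+\frac1{2\gamma N}\int_0^T|\dot w|_2^2,\qquad t\ge0 .
\]
The force vanishes after time $NT$, so $X(t)$ has a limit $\rho$ by Lemma~\ref{lem:relax}. All the states $X(kT)$ lie in $\supp\mu$, hence so does $\rho$. The left-hand side above tends to $4\|\rho\|^2$, so $\|\rho\|\le2\varepsilon$ when $N$ is large. Since $\supp\mu$ is closed, the claim follows.
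\end{proof}

Proposition~\ref{prop:demag} and invariance of the support give $\cS\subset\supp\mu$. By \eqref{onsupp}, the laws of $S_t(0;W)$ converge to $\mu$. They are carried by $\cS$, so $\supp\mu=\cS$. Finally, for $x\in\cS$ and large $t$, \eqref{onsupp} shows that $S_t(x;W)$ lies in a given neighborhood of $0$ with positive probability. This proves (i).

\subsubsection{Classification}
Let $\rho\in\cR$. By concatenation of controls and continuity,
\begin{equation}\label{shift}
x+\rho\in\xM,\qquad S_t(x+\rho;w)=S_t(x;w)+\rho\qquad\text{for all }x\in\cS .
\end{equation}
Hence $\mu*\alpha$ is stationary for every $\alpha\in\cP(\cR)$. Different translates of $\mu$ have different means, so $\cR\neq\{0\}$ implies non-uniqueness.

Conversely, let $\nu$ be stationary. Start two solutions with the joint law $\mu\otimes\nu$ and drive them by the same noise. Their joint laws have fixed marginals and are therefore tight. The Bogolyubov--Krylov argument gives a stationary measure $\pi$ for the pair, with marginals $\mu$ and $\nu$. Its support $Z\subset\cS\times\xM$ is invariant under all controls. On $Z$, consider
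\[
\Psi_1(x,x'):=\|x'-x\|,\qquad\Psi_2(x,x'):=\dist(x'-x,\cR).
\]
Both functions are continuous. By \eqref{lip} and \eqref{shift}, they do not increase along controlled trajectories. Under $\pi$ the mean of $\arctan\Psi_i$ is constant in time, so $\Psi_i$ is almost surely conserved. By continuity and the full support of the noise, it is conserved for \emph{every} initial point in $Z$ and \emph{every} control.

Take $(x,x')\in Z$ and apply the zero control. By Lemma~\ref{lem:relax}, the pair converges to a pair of residual stresses $(\rho_1,\rho_2)\in Z$, and $\Psi_2(\rho_1,\rho_2)=\Psi_2(x,x')$. Put $\rho:=\rho_2-\rho_1$. The states $\rho_i$ are regular and $\Psi_1$ is conserved. So Lemma~\ref{lem:rigid} gives
\[
S_t(\rho_2;w)=S_t(\rho_1;w)+\rho
\]
for smooth controls, and then for all controls. Consequently, $y+\rho\in\xM$ and $S_t(y+\rho;w)=S_t(y;w)+\rho$ for every $y$ in the closure of the set reachable from $\rho_1$. By (i), this closure contains $0$. Thus $\rho\in\cR$ and $\Psi_2(x,x')=0$.

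We have shown that $x'-x\in\cR$ on $Z$. Let $\pi'$ be the image of $\pi$ under $(x,x')\mapsto(x,x'-x)$, and let $\alpha\in\cP(\cR)$ be its second marginal. By \eqref{shift}, $\pi'$ is stationary for $(x,\rho)\mapsto(S_t(x;W),\rho)$. Letting $t\to\infty$ and using (i), we find $\pi'=\mu\otimes\alpha$. Hence $\nu=\mu*\alpha$, which proves (ii).

\subsubsection{Completion of the proof}
Assume Condition~\ref{cond}, and fix $R_0,\varepsilon>0$. For $x,x'\in\xB_{R_0}$ put $\delta X(t):=S_t(x;W)-S_t(x';W)$. By \eqref{lyap} and Chebyshev's inequality, there is $R=R(R_0,\varepsilon)$ such that, at each integer time, both solutions lie in $\xB_R$ with probability at least $1-\varepsilon$. By Condition~\ref{cond}, \eqref{lip}, and the full support of the noise, there are $T\in\N$ and $p>0$ such that $S_T(\xB_R;W)$ has diameter at most $2\varepsilon$ with probability at least $p$.

Let $a_k:=\mathbb P\{\|\delta X(kT)\|>2\varepsilon\}$. Since $\|\delta X\|$ is nonincreasing, independence of the increments gives $a_{k+1}\le a_k-p(a_k-\varepsilon)$. Thus $a_k\le\varepsilon+(1-p)^k$. As $\|\delta X\|\le2R_0$, it follows that $d_t\to0$ uniformly on $\xB_{R_0}\times\xB_{R_0}$.

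For arbitrary $x,x'$, we iterate Lemma~\ref{lem:sq} and use $|\delta\sigma_D|\le2$ to get $d_t(x,x')^2\le\theta^{\lfloor t\rfloor}\|x-x'\|^2+C$. Therefore
\[
\limsup_{t\to\infty}\ \sup_{x,x'\in\xM}\frac{d_t(x,x')^2}{1+\|x\|^2+\|x'\|^2}\le\frac C{R_0^2}.
\]
Since $R_0$ is arbitrary, \eqref{sync} follows. Integrating it against $\lambda\otimes\mu$ gives \eqref{mix}, after multiplying $\varkappa$ by a constant. Almost sure convergence follows from the monotonicity of $\|\delta X\|$. Finally, \eqref{sync} forces $\cR=\{0\}$, so $\mu$ is unique by (ii). \qed

\section{Elasto-plastic bodies under degenerate random forces}\label{sec:app}
We now verify Condition~\ref{cond} under an explicit hypothesis, and then show what can happen without it.

\subsection{Compressive noise}
\begin{dfntn}
A field $b\in H^1(\Omega;\R^d)$ is \emph{compressive} if $(b,\nabla\varphi)\ne0$ for some $\varphi\in\Phi$. Equivalently, either $\dv b\not\equiv0$, or the body is clamped and $b\cdot n\not\equiv0$ on $\partial\Omega$.
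\end{dfntn}

\begin{thrm}\label{thm:comp}
Let Assumption~\ref{ass} hold. Suppose that $\xF$ contains a field $b$ that is compressive, or that satisfies $e(b)\ne0$ almost everywhere. Then Condition~\ref{cond} holds, and so do all the conclusions of Theorem~\ref{thm:main}\,{\rm(iii)}.
\end{thrm}
\begin{proof}
Take $s$ from Lemma~\ref{lem:shear} below, and let $w$ be the control with $\dot w(t)={\rm e}^{st}b$. Let $c_k$ be the squared diameter of $S_k(\xB_R;w)$. By Proposition~\ref{prop:load}, $\int_{k-1}^k|\delta\sigma_D|_2^2\to0$ uniformly over pairs of initial states in $\xB_R$. Lemma~\ref{lem:sq} then gives $c_k\le\theta c_{k-1}+o(1)$, so $c_k\to0$.
\end{proof}

\begin{xmpl}
Type (W) with a single profile is the theorem of the introduction. Next, let a body be clamped to a frame that moves with a random acceleration $u(t)$ in a fixed direction $a\neq0$. In the moving frame, $\zeta=-u(t)a$. The constant field $a$ is compressive, so Theorem~\ref{thm:comp} applies when this noise is of type (D).
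\end{xmpl}

There is also a deterministic consequence: one scalar signal relieves all residual stresses, without any knowledge of them.

\begin{crllr}
Let $b$ be compressive and $R,\varepsilon>0$. There are $T>0$ and $u\in L^2(0,T)$ such that the force $u(t)b$ steers every state in $\xB_R$ into $\xB_\varepsilon$.
\end{crllr}
\begin{proof}
Take any noise of type (D) with $\xF=\R b$. By Condition~\ref{cond}, one control brings $\xB_R$ within $\varepsilon/2$ of the image of $0$. This image lies in $\cS$, so a second control steers it into $\xB_{\varepsilon/2}$ by Theorem~\ref{thm:main}\,(i). Conclude with \eqref{lip}.
\end{proof}

\subsection{Controllability of the deterministic system}
Let $b$ be as in Theorem~\ref{thm:comp}. If the deviator is neglected, the force ${\rm e}^{st}b$, $s>0$, admits the response ${\rm e}^{st}(U,QI)$, where $Q\in\Phi$ and
\begin{equation}\label{ac}
(s+\gamma)U=\nabla Q+b,\qquad s(Q,\varphi)+\kappa(U,\nabla\varphi)=0\quad\text{for all }\varphi\in\Phi .
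\end{equation}
With $z:=s(s+\gamma)/\kappa$, this means that $Q=Q_z$ is the unique solution of
\[
z(Q_z,\varphi)+(\nabla Q_z,\nabla\varphi)=-(b,\nabla\varphi),\qquad\varphi\in\Phi .
\]
This is a Dirichlet problem for a free body. For a clamped body it is a Neumann problem with datum $-b\cdot n\in H^{1/2}(\partial\Omega)$. Since $\partial\Omega$ is $C^2$, elliptic regularity \cite[Chapter 2]{Gr} gives $Q_z\in H^2(\Omega)$. Thus $U\in H^1$ and $\kappa\dv U=sQ$. In the clamped case, $U\cdot n=0$. The rate of shear of this flow is $N:=e(U)_D$.

\begin{lmm}\label{lem:shear}
There is $s>0$ such that $N\ne0$ almost everywhere in $\Omega$.
\end{lmm}
\begin{proof}
If $b$ is not compressive, then $Q=0$ and $N=e(b)/(s+\gamma)$, so any $s$ will do. Let $b$ be compressive, and put $G(z):=(\nabla^2Q_z+e(b))_D=(s+\gamma)N$.

\emph{Step 1. A pole of $G$.} Let $L=-\Delta$ be the self-adjoint operator with form domain $\Phi$. Its resolvent is compact and its domain lies in $H^2$. The formula
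\[
Q_z=Q_1+(1-z)(z+L)^{-1}Q_1
\]
extends $G$ to a meromorphic $L^2$-valued function on $\mathbb C$. Since $b$ is compressive, $Q_1\neq0$. In the clamped case $Q_1$ has mean zero. So $Q_1$ has a nonzero projection $\psi$ onto an eigenspace of $L$ with eigenvalue $\lambda>0$. The residue of $G$ at $-\lambda$ is $(1+\lambda)(\nabla^2\psi)_D$.

This residue does not vanish identically. Otherwise $\nabla^2\psi=(\Delta\psi/d)I$, and taking the divergence gives $\nabla\Delta\psi=0$, because $d\ge2$. Then $\psi$ is constant, and $\lambda\psi=-\Delta\psi=0$, a contradiction. Since $\psi$ is real-analytic and $\Omega$ is connected, $(\nabla^2\psi)_D\ne0$ almost everywhere.

\emph{Step 2. Choice of $z$.} Near $z=1$, write $G(z)=\sum_jG_j(z-1)^j$, where $\sum_j|G_j|_2\,r^j<\infty$ for some $r\in(0,1)$. Let $\Omega_0$ be the set where all the $G_j$ vanish. By analytic continuation, the restriction of $G(z)$ to $\Omega_0$ is zero for all $z$, and so is that of the residue. Hence $\Omega_0$ is a null set. For almost every $y\in\Omega$, the series $\sum_jG_j(y)(z-1)^j$ therefore defines a nonzero analytic function on $|z-1|<r$, which has at most countably many zeros. By Fubini's theorem, $G(z)\ne0$ almost everywhere in $\Omega$ for almost every $z\in(1-r,1+r)$. Every $z>0$ corresponds to some $s>0$.
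\end{proof}

Fix such an $s$, and put $\sigma^*:=N/|N|$.

\begin{prpstn}\label{prop:load}
Let $X=(v,\sigma)$ be the solution with initial state $x$ and force ${\rm e}^{st}b$. For every $R>0$,
\[
\lim_{k\to\infty}\ \sup_{x\in\xB_R}\int_{k-1}^k|\sigma_D(t)-\sigma^*|_2^2\dd t=0 .
\]
\end{prpstn}
\begin{proof}
As in limit analysis, we show that the stress tends to maximize the plastic power of the flow $U$. This power is the linear functional
\[
D(\tau):=-(U,\dv\tau)-(\dv U,q_\tau),\qquad\tau\in\Sigma .
\]
By \eqref{ac}, $D(QI)=0$. If the body is free, or if $\tau$ has compact support in $\Omega$, then $D(\tau)=(N,\tau_D)$.

\emph{Step 1. The number $D^*:=\sup_{\cK\cap\Sigma}D$ is finite.} For a free body, $D^*\le\int_\Omega|N|$. For a clamped body, let $\varrho$ be the distance to $\partial\Omega$, which is $C^2$ near $\partial\Omega$, and put $U_\varepsilon:=\min(1,\varrho/\varepsilon)U\in\xV$. By the trace inequality, $\varepsilon^{-1}\int_{\{\varrho<\varepsilon\}}|U|$ is bounded, so $e(U_\varepsilon)$ is bounded in $L^1$. The function $U\cdot\nabla\varrho$ has zero trace, so $U\cdot\nabla\varrho/\varrho\in L^2$ by Hardy's inequality. Hence $U_\varepsilon\to U$ and $\dv U_\varepsilon\to\dv U$ in $L^2$. It follows that $D(\tau)=\lim_{\varepsilon\to0}(e(U_\varepsilon),\tau_D)\le C$ on $\cK\cap\Sigma$.

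\emph{Step 2. Near-maximizers.} Let $\sigma\in\cK\cap\Sigma$, $\tau\in C_c^\infty(\Omega;K)$, and $\varphi\in C_c^\infty(\Omega;[0,1])$. Then $\sigma+\varphi(\tau-\sigma)\in\cK\cap\Sigma$, so $D^*-D(\sigma)\ge(N,\varphi(\tau-\sigma)_D)$. Let $\tau\to\sigma^*$ in $L^2$ and $\varphi\uparrow1$. Since $|\sigma_D|\le1=|\sigma^*|$, we obtain
\begin{equation}\label{gap}
D^*-D(\sigma)\ge\int_\Omega|N|\,(1-\sigma^*:\sigma_D)\ge\frac12\int_\Omega|N|\,|\sigma_D-\sigma^*|^2 .
\end{equation}

\emph{Step 3. Energy estimate.} Assume that $x\in\xB_{R+1}$ is regular. Fix $\tau\in\cK\cap\Sigma$ and set
\[
\widehat X=(\widehat v,\widehat\sigma):=\big(v-{\rm e}^{st}U,\ \sigma-{\rm e}^{st}QI-\tau\big).
\]
By \eqref{ac}, $\partial_t\widehat v+\gamma\widehat v=\dv\widehat\sigma+\dv\tau$. The field ${\rm e}^{st}QI+\tau$ is an admissible test stress in \eqref{VI}, so $(A\dot\sigma,\widehat\sigma)+(v,\dv\widehat\sigma)\le0$. On the other hand,
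\[
(A(sQI),\widehat\sigma)+(U,\dv\widehat\sigma)=-D(\widehat\sigma)=D(\tau)-D(\sigma).
\]
Subtracting ${\rm e}^{st}$ times this identity gives $(A\partial_t\widehat\sigma,\widehat\sigma)+(\widehat v,\dv\widehat\sigma)\le{\rm e}^{st}(D(\sigma)-D(\tau))$. With the equation for $\widehat v$, we arrive at
\[
\frac12\frac{\rm d}{{\rm d}t}\|\widehat X\|^2+{\rm e}^{st}\big(D(\tau)-D(\sigma)\big)\le(\dv\tau,\widehat v)-\gamma|\widehat v|_2^2\le\frac{|\dv\tau|_2^2}{4\gamma}.
\]
Integration over $[0,k]$ yields
\[
\int_0^k{\rm e}^{st}\big(D^*-D(\sigma)\big)\dd t\le\frac{{\rm e}^{sk}}s\big(D^*-D(\tau)\big)+C_{\tau,R}\,k,\qquad k\ge1 .
\]
The integrand is nonnegative. Keeping only the last unit interval and using \eqref{gap}, we get
\[
\frac12\int_{k-1}^k\!\int_\Omega|N|\,|\sigma_D-\sigma^*|^2\le\frac{{\rm e}^s}s\big(D^*-D(\tau)\big)+C_{\tau,R}\,k\,{\rm e}^{-s(k-1)} .
\]
By density, this holds for all $x\in\xB_R$. Let $k\to\infty$, and then let $D(\tau)\to D^*$. The left-hand side tends to zero uniformly in $x$. To remove the weight, note that
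\[
|\sigma_D-\sigma^*|_2^2\le\varepsilon^{-1}\int_\Omega|N|\,|\sigma_D-\sigma^*|^2+4\operatorname{meas}\{|N|<\varepsilon\},
\]
and that the last term tends to zero with $\varepsilon$ by Lemma~\ref{lem:shear}.
\end{proof}

\subsection{A divergence-free example}
A force that creates no pressure acts on distant parts of the body only through shear stresses, which are bounded. Yielding near the source can then shield those parts.

\begin{thrm}\label{thm:vortex}
Let $d=2$, $m=1$, $\gamma\ge4$, and let $\Omega=\{r<r_0\}$ be a free or clamped disk with $r_0>5$, in polar coordinates $(r,\phi)$. Let Assumption~\ref{ass} hold, and suppose that every field in $\xF$ has the form $c(r)\mathbf e_\phi$ and is supported in $\{r\le1\}$. Then $\cR$ contains every smooth divergence-free symmetric field $\rho$ with compact support in $\{5<r<r_0\}$ and $|\rho|\le1/4$. In particular, there is an infinite-dimensional family of stationary measures.
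\end{thrm}
\begin{proof}
Fix a smooth control on $[0,T]$. We bound the solution issued from rest by the method of invariant rectangles \cite{CCS}.

\emph{Step 1. Reduction to one variable.} Let $X_\varepsilon$ solve the penalized problem \eqref{pen} with $X_\varepsilon(0)=0$. The problem and the force are invariant under rotations, and under reflections combined with a change of sign. By uniqueness,
\[
v_\varepsilon=u(t,r)\,\mathbf e_\phi,\qquad\sigma_\varepsilon=a(t,r)\,(\mathbf e_r\otimes\mathbf e_\phi+\mathbf e_\phi\otimes\mathbf e_r).
\]
With $P(a):=\varepsilon^{-1}\operatorname{sgn}(a)(|a|-2^{-1/2})_+$, the equations on $1<r<r_0$ read
\[
u_t+\gamma u=a_r+2a/r,\qquad a_t+P(a)=u_r-u/r .
\]
By Appendix~\ref{app:wp}, $\dot X_\varepsilon$ is bounded in $L^\infty(0,T;\cH)$ uniformly in $\varepsilon$. So $u$ and $a$ belong to $L^\infty(0,T;H^1(1,r_0))$, and the bound for $a$ is uniform in $\varepsilon$. As $\varepsilon\to0$, the function $a$ converges in $C([0,T];L^2(1,r_0))$, hence uniformly by interpolation. Its limit is bounded by $2^{-1/2}$. Thus $|a|\le1$ for small $\varepsilon$.

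Let $[a]$ be the truncation of $a$ to $[-1,1]$. The functions $h_\pm:=a\pm u$ satisfy
\[
(\partial_t\mp\partial_r)h_\pm=F_\pm:=-(\gamma\pm1/r)h_\pm+(\gamma\pm3/r)[a]-P(a),\qquad a=\tfrac12(h_++h_-).
\]
The functions $F_\pm$ are odd and Lipschitz in $(h_+,h_-)$.

\emph{Step 2. The rectangles.} Put
\[
M:=\frac{12}{r^2},\qquad J:=(2-r)_+,\qquad M_+:=M+\int_r^{r_0}P(J),\qquad M_-:=M_++2J .
\]
We claim that
\begin{equation}\label{inward}
F_\pm\pm M_\pm'\le0\qquad\text{whenever } h_\pm=M_\pm\text{ and }|h_\mp|\le M_\mp .
\end{equation}
On these two sides of the rectangle, $a\ge\mp J$, so $-P(a)\le\pm P(J)$. Moreover, $M_\pm\ge M$ and $M'=-2M/r$. Therefore
\[
F_++M_+'\le(\gamma+3/r)([a]-M),\qquad F_--M_-'\le(\gamma-3/r)([a]-M)-2J' .
\]
If $1<r<2$, then $[a]-M\le-2$, $\gamma-3/r\ge1$, and $J'=-1$. If $r>2$, then $M_\pm=M$, $0\le a\le M$, and $J'=0$. In both cases \eqref{inward} follows.

\emph{Step 3. Invariance.} Let $z_\pm:=(|h_\pm|-M_\pm)_+$. Compare $F_\pm$ with its value at the point of the rectangle $[-M_+,M_+]\times[-M_-,M_-]$ nearest to $(h_+,h_-)$. By \eqref{inward} and oddness, $(\partial_t\mp\partial_r)z_\pm\le C_\varepsilon(z_++z_-)$ almost everywhere. Hence
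\[
\frac{\rm d}{{\rm d}t}\int_1^{r_0}(z_+^2+z_-^2)\dd r\le\big[z_+^2-z_-^2\big]_{r=1}^{r=r_0}+C_\varepsilon\int_1^{r_0}(z_+^2+z_-^2)\dd r .
\]
At $r=r_0$, either $a=0$ or $u=0$, so $z_+=z_-$. At $r=1$, we have $|h_-|\le|h_+|+2$ and $M_-=M_++2$, so $z_-\le z_+$. The boundary term is thus nonpositive, and Gr\"onwall's lemma gives $z_\pm=0$.

\emph{Step 4. Conclusion.} For $r>5$ we now have $|\sigma_\varepsilon|\le12\sqrt2/25<3/4$. On $\supp\rho$, the penalty therefore vanishes for both $\sigma_\varepsilon$ and $\sigma_\varepsilon+\rho$. So $X_\varepsilon+\rho$ also solves \eqref{pen}. Note that $\int_\Omega\tr\rho=0$ by integration by parts, so $\rho\in\xM$. Letting $\varepsilon\to0$ gives $S_t(\rho;w)=S_t(0;w)+\rho$, and density of the smooth controls shows that $\rho\in\cR$. The cofactor matrices of $\nabla^2\varphi$, for small $\varphi\in C_c^\infty(\{5<r<r_0\})$, form an infinite-dimensional family of such fields. It remains to apply Theorem~\ref{thm:main}\,(ii).
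\end{proof}

\appendix
\section{Well-posedness}\label{app:wp}
We use the following facts from \cite[Chapter III]{Bre}. Let $\cA$ be maximal monotone in a Hilbert space $\cH$. For $F\in L^1(0,T;\cH)$ and $x$ in the closure of the domain of $\cA$, the problem $\dot X+\cA X\ni F$, $X(0)=x$, has a unique weak solution, and
\[
\|\delta X(t)\|\le\|\delta X(0)\|+\int_0^t\|\delta F\| .
\]
If $F$ is smooth and $y\in\cA x$, then $X$ stays in the domain of $\cA$, solves the inclusion almost everywhere, and is Lipschitz with constant at most $\|F(0)-y\|+\int_0^T\|\dot F\|$. If the resolvents of maximal monotone operators $\cA_\varepsilon$ converge pointwise to those of $\cA$, the solutions with fixed data converge uniformly on $[0,T]$.

For $\sigma\in\cK\cap\Sigma$, define
\[
\cA(v,\sigma):=\big\{(\gamma v-\dv\sigma,\eta)\in\cH:(A\eta,\tau-\sigma)\le(v,\dv(\tau-\sigma))\text{ for all }\tau\in\cK\cap\Sigma\big\}.
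\]
Then \eqref{VI} reads $\dot X+\cA X\ni(f,0)$. Adding the inequalities for two points of the graph gives $(A\delta\eta,\delta\sigma)\ge(\delta v,\dv\delta\sigma)$. This proves monotonicity and \eqref{energy}. To solve $X+\lambda\cA X\ni(f,h)$ with $\lambda>0$, minimize
\begin{equation}\label{min}
(A(\sigma-h),\sigma-h)+(1+\lambda\gamma)^{-1}|f+\lambda\dv\sigma|_2^2
\end{equation}
over the closed convex subset $\cK\cap\Sigma$ of $\Sigma$, and put $v=(f+\lambda\dv\sigma)/(1+\lambda\gamma)$. Thus $\cA$ is maximal monotone.

Regular states belong to the domain of $\cA$, with $\eta=-A^{-1}e(v)$. They are dense in $\xM$ because $C_c^\infty(\Omega;K)$ is dense in $\cK$; in the clamped case one also subtracts the mean pressure. In that case, \eqref{press} with $\varphi=1$ shows that $\xM$ is invariant.

The operator $\cA$ is odd, which gives the second part of \eqref{lip}. For type (D), the first part follows from \eqref{quad}. For type (W), it follows because, for smooth $w$, the curve $Y=X-(w,0)$ solves
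\[
\dot Y+\cA Y\ni(-\gamma w,A^{-1}e(w)).
\]

Finally, let $\Pi$ be the Euclidean projection onto $K$. The penalized problem used in Theorem~\ref{thm:vortex} is
\begin{equation}\label{pen}
\dot v+\gamma v=\dv\sigma+f,\qquad A\dot\sigma+(2\varepsilon)^{-1}(\sigma-\Pi\sigma)=e(v),\qquad(v,\sigma)\in\xV\times\Sigma .
\end{equation}
By Korn's inequality, its operator $\cA_\varepsilon$ is the sum of a skew-adjoint operator and a Lipschitz monotone one. So it is maximal monotone, and $\cA_\varepsilon0=0$. Its resolvent is obtained by adding $\lambda(2\varepsilon)^{-1}|\sigma-\Pi\sigma|_2^2$ to \eqref{min} and minimizing over $\Sigma$. Since \eqref{min} is strongly convex on $\Sigma$, these minimizers converge to the constrained one. Hence the solutions of \eqref{pen} with initial state in $\xM$ converge to those of \eqref{VI}. For a smooth force and zero initial state, they are Lipschitz in time uniformly in $\varepsilon$.

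\section{Three deterministic lemmas}\label{app:det}
The first lemma uses the pressure multiplier familiar from compressible fluids.

\begin{lmm}[Squeezing]\label{lem:sq}
There are $\theta\in(0,1)$ and $C>0$ such that any two solutions in $\xM$ with the same control satisfy
\[
\|\delta X(1)\|^2\le\theta\|\delta X(0)\|^2+C\int_0^1|\delta\sigma_D|_2^2 .
\]
\end{lmm}
\begin{proof}
There is a linear map $\mathcal B$ into $\xV$, defined on $L^2(\Omega)$ (on functions of mean zero in the clamped case), such that
\[
\dv\mathcal Bq=q,\qquad\|\mathcal Bq\|_{H^1}\le C|q|_2,\qquad|\mathcal Bq|_2\le C\|q\|_{\Phi^*}.
\]
For a free body, take $\mathcal B=\nabla\Delta^{-1}$ with the Dirichlet Laplacian. For a clamped body, Bogovski\u\i's operator has these properties \cite{GHH}.

By density, we may assume that both solutions are strong. Let $q$ be the pressure of $\delta\sigma$, and let $z:=\mathcal Bq$. By \eqref{press}, $|\dot z|_2\le C|\delta v|_2$. Moreover,
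\[
|q|_2^2=(\delta\sigma-\delta\sigma_D,e(z))=-(\delta\dot v+\gamma\delta v,z)-(\delta\sigma_D,e(z)).
\]
Multiply by $\chi^2$, where $\chi(t)=t(1-t)$, and integrate by parts in time. This gives
\[
\int_0^1\chi^2|q|_2^2\le C\int_0^1\Big(|\delta v|_2^2+\big(|\delta v|_2+|\delta\sigma_D|_2\big)\chi|q|_2\Big).
\]
We absorb $\chi|q|_2$ by Young's inequality. Since $\|\delta X\|$ is nonincreasing,
\[
\|\delta X(1)\|^2\le C\int_0^1\chi^2\|\delta X\|^2\le C\int_0^1\big(|\delta v|_2^2+|\delta\sigma_D|_2^2\big).
\]
By \eqref{energy}, $2\gamma\int_0^1|\delta v|_2^2\le\|\delta X(0)\|^2-\|\delta X(1)\|^2$. Inserting this and rearranging completes the proof.
\end{proof}

\begin{lmm}[Relaxation]\label{lem:relax}
For every $x\in\xM$, the unforced solution $X(t)=S_t(x;0)$ converges in $\cH$ to a residual stress.
\end{lmm}
\begin{proof}
The flow is nonexpansive and the residual stresses form a closed set, so we may assume that $x$ is regular. Every $\tau\in\xM\cap\Sigma$ is a constant solution with force $-\dv\tau$. Taking $\tau=\sigma(r)$ and applying \eqref{energy} on $[r,1]$, we get
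\[
\|X(1)-\sigma(r)\|^2\le|v(r)|_2^2+2\Big(\dot v(r)+\gamma v(r),\int_r^1v\Big).
\]
Fix $0\le\chi\in C_c^\infty(0,1)$ with integral one, and put $\bar\sigma:=\int\chi\sigma\in\xM\cap\Sigma$. Then $\dv\bar\sigma=\int(\gamma\chi-\dot\chi)v$. Average the last inequality against $\chi$, integrate by parts in $r$, and use Jensen's inequality. The result is
\[
\|X(1)-\bar\sigma\|^2+|\dv\bar\sigma|_2^2\le C\int_0^1|v|_2^2 .
\]
We apply this on the intervals $[t-1,t]$. Since $\int_0^\infty|v|_2^2<\infty$ by \eqref{energy}, there are $\bar\sigma_t\in\xM\cap\Sigma$ with $X(t)-\bar\sigma_t\to0$ and $\dv\bar\sigma_t\to0$. Comparing $X$ with the constant $\bar\sigma_t$ in \eqref{quad} shows that $X(t+h)-X(t)\to0$ for each $h>0$.

We finish with the argument for odd nonexpansive maps from \cite{BBR}. Let $l$ be the limit of the nonincreasing function $\|X(t)\|$. Since $-X(\cdot+h)$ is a solution, $\|X(t)+X(t+h)\|$ is nonincreasing in $t$, and its limit is $2l$. By the parallelogram law, $\|X(t+h)-X(t)\|^2\le4(\|X(t)\|^2-l^2)$ for all $h$. Thus $X(t)$ converges. Its limit is also the limit of $\bar\sigma_t$, so it is a residual stress.
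\end{proof}

The last lemma adapts to dynamics a classical property of sweeping processes \cite{Kr}.

\begin{lmm}[Rigidity]\label{lem:rigid}
Let $X_1,X_2$ be strong solutions on $[0,T]$ with the same smooth force. If $\|\delta X\|$ is constant, then $\delta X$ is constant.
\end{lmm}
\begin{proof}
By \eqref{energy}, the two solutions have the same velocity $v$, and so $\dv\delta\sigma=0$. For almost every $t$, the linear functional
\[
\ell_t^i(\tau):=(A\dot\sigma_i(t),\tau)+(v(t),\dv\tau)
\]
attains its minimum over $\cK\cap\Sigma$ at $\sigma_i(t)$. The nonnegative numbers $\ell_t^1(\sigma_2-\sigma_1)$ and $\ell_t^2(\sigma_1-\sigma_2)$ have the sum $-(A\delta\dot\sigma,\delta\sigma)=0$. Hence each $\ell^i_t$ is minimal at both $\sigma_1(t)$ and $\sigma_2(t)$, and
\[
a_{ij}(t,t'):=\ell_t^i(\sigma_j(t')-\sigma_j(t))\ge0,\qquad i,j\in\{1,2\}.
\]
Since $v$ and $\sigma_j$ are Lipschitz in $L^2$,
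\[
a_{ij}(t,t')\le a_{ij}(t,t')+a_{ij}(t',t)\le C|t-t'|\Big(|\dot\sigma_i(t)-\dot\sigma_i(t')|_2+|\dv\sigma_j(t)-\dv\sigma_j(t')|_2\Big).
\]
Both $\dot\sigma_i$ and $\dv\sigma_j$ belong to $L^1(0,T;L^2)$, where translations are continuous. Thus $\int_0^{T-h}a_{ij}(t,t+h)\dd t=o(h)$. On the other hand,
\[
(a_{11}-a_{12}-a_{21}+a_{22})(t,t+h)=\big(A\delta\dot\sigma(t),\delta\sigma(t+h)-\delta\sigma(t)\big).
\]
Integrating in $t$, dividing by $h$, and letting $h\to0$ gives $\int_0^T(A\delta\dot\sigma,\delta\dot\sigma)=0$.
\end{proof}

\end{document}
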